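\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Discrete Hanging Chain Problem with Arbitrary Links and Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the shape of a hanging chain of rigid links with arbitrary masses and lengths, suspended between two arbitrary points in space. Gabrys and Sremac reduced this problem to one monotone equation for a symmetric planar chain whose supports are level and farther apart than the length of any link. We remove all of these hypotheses. The shape is unique, up to rotation when the supports lie on one vertical line, and the energy has no other local minimizers. A link is in compression exactly when the second support lies in one of $n$ explicit discs, which do not depend on the masses. Both outside and inside the discs the shape is obtained from a monotone equation in one unknown. It can be computed to accuracy $\varepsilon$ in $O(n(\log\kappa+\log\log(1/\varepsilon)))$ operations, where $\kappa$ is an explicit condition number.
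\end{abstract}

\section{Introduction}
\label{sec:intro}

A uniform cable hanging between two supports takes the shape of a catenary, as has been known since 1691. In the discrete version of this problem the cable is replaced by $n$ rigid links, and one looks for the position of least potential energy. The discrete problem is a textbook example of constrained optimization, see Section~10.4 of \cite{Lue}. Wang \cite{Wang} treats it through a system of non-linear equations, and Agmon and Yizhaq \cite{AY} use a balance of torques to arrive at one equation. Griva and Vanderbei \cite{GV} compare convex and non-convex models of the hanging chain numerically.

The work closest to ours is that of Gabrys and Sremac \cite{GS}, who allow the links to have different masses and lengths. In their model the chain lies in a vertical plane, every link points from left to right, the supports are level, and the span exceeds the length of every link. They show that this model is equivalent to a convex problem with a unique solution. Their main result, Theorem~7 of \cite{GS}, assumes in addition that the masses and lengths are symmetric about the middle of the chain. It expresses the solution through the root of one decreasing function.

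We solve the problem without any of these hypotheses. For wide spans, symmetry can be removed by continuing the calculation in \cite{GS}. The main difficulty lies in short spans. There one link may be in compression, the links need not point from left to right, and the convex problem of \cite{GS} no longer describes the chain.

In Section~\ref{sec:form} we state the problem for a chain in space. In Section~\ref{sec:conv} we give a convex formulation that is exact for every span, and deduce that every local minimizer is global. In Section~\ref{sec:general} we prove the main result, Theorem~\ref{thm:main}. It gives uniqueness, identifies the compressed link if there is one, and reduces the problem to a monotone equation. The key step is a change of variables that turns the equilibrium of a chain with a compressed link into a convex--concave saddle point problem. Without symmetry, evaluating our equation involves an inner convex problem in one variable. In Section~\ref{sec:comp} we give an algorithm that avoids this nesting, and bound its running time.

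\section{Formulation of the Problem}
\label{sec:form}

The problem we consider is the following.

\begin{problem}
\label{prob}
A chain consists of $n\ge2$ rigid links, joined end to end by freely rotating joints. Link $i$ has length $\ell_i$ and mass $m_i$, with center of mass at its midpoint. The two ends of the chain are fixed at given points of $\R^3$. Find the position of least potential energy.
\end{problem}

Links are line segments, and contact between them is ignored. Let $e=(0,0,1)$ point upward. We place the supports at $0$ and $D=(d,0,h)$ with $d\ge0$, and we abbreviate a vector $(a,0,b)\in\R^3$ to $(a,b)$. Let $v_i\in\R^3$ be the vector spanned by link $i$. We write $x_i\in\R^2$ for its horizontal part and $y_i=\ip{v_i}{e}$ for its vertical part. Put
\[
L=\sum_{i=1}^n\ell_i,\qquad M=\sum_{i=1}^n m_i,\qquad c_i=\tfrac12m_i+\sum_{j>i}m_j .
\]
The midpoint of link $i$ has height $y_1+\dots+y_{i-1}+\frac12y_i$. Multiplying by $m_i$ and summing, we see that Problem~\ref{prob} is
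\begin{equation}
\label{eq:main}
\min\Big\{E(v):=\sum_{i=1}^nc_iy_i\ :\ \sum_{i=1}^nv_i=D,\ \ |v_i|=\ell_i\text{ for all }i\Big\}.
\end{equation}

By a \emph{closed polygon} we mean a list of vectors with sum zero. Non-negative numbers $\rho_0,\dots,\rho_n$ are the side lengths of a closed polygon in $\R^N$, $N\ge2$, if and only if
\begin{equation}
\label{eq:poly}
2\rho_j\le\rho_0+\dots+\rho_n\quad\text{for all }j.
\end{equation}
Necessity is the triangle inequality. For sufficiency, merge the two shortest sides repeatedly until a triangle remains. Hence \eqref{eq:main} is feasible exactly when $2\max_i\ell_i-L\le|D|\le L$. In the two cases of equality the constraints force the chain to lie along a line. We exclude these cases throughout.

\begin{assumption}
\label{assump}
The masses and lengths are positive, and $2\max_i\ell_i-L<|D|<L$.
\end{assumption}

In particular $M>c_1>\dots>c_n>0$, since $c_i-c_{i+1}=\frac12(m_i+m_{i+1})$.

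The model of \cite{GS} is \eqref{eq:main} with $h=0$ and the extra requirement $v_i=(\sqrt{\ell_i^2-y_i^2},\,y_i)$. We call it the \emph{left-to-right model}. For short spans it is very different from \eqref{eq:main}. To see this, take integer lengths and $d=\frac12$. If $y$ is feasible in that model, choose $\sigma_i=\pm1$ with $y_i=\sigma_i|y_i|$. Then
\[
\Big|\sum_i\sigma_i\ell_i\Big|\le\sum_i(\ell_i-|y_i|)\le\sum_i\sqrt{\ell_i^2-y_i^2}=\tfrac12,
\]
so $\sum_i\sigma_i\ell_i=0$. Conversely, signs with this property give the feasible point $y_i=\sigma_i\ell_i\sqrt{1-d^2/L^2}$. Deciding feasibility of the left-to-right model therefore includes the NP-complete partition problem \cite{Karp}. For example, three unit links with $d=\frac12$ have no feasible position in that model, although they can hang as a trapezoid.

\section{Convex Formulation}
\label{sec:conv}

The objective of \eqref{eq:main} depends only on $y=(y_1,\dots,y_n)$. Let $Y$ be the set of vectors $y$ that come from feasible points, so that \eqref{eq:main} amounts to
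\begin{equation}
\label{eq:conv}
\min\Big\{\sum_{i=1}^nc_iy_i\ :\ y\in Y\Big\}.
\end{equation}
The horizontal parts $x_1,\dots,x_n$ and the vector $x_0=(-d,0)$ form a closed polygon in $\R^2$. Thus $y\in Y$ if and only if $\sum_iy_i=h$, $|y_i|\le\ell_i$ for all $i$, and
\[
\rho(y):=\Big(d,\sqrt{\ell_1^2-y_1^2},\dots,\sqrt{\ell_n^2-y_n^2}\Big)
\]
satisfies \eqref{eq:poly}. We will show that $Y$ is convex. To transfer this information back to \eqref{eq:main}, we need to know that small changes of $y$ can be realized by small motions of the chain.

\begin{lemma}
\label{lem:open}
Let $z$ be a closed polygon in $\R^2$ with side lengths $\rho$, and let $\varepsilon>0$. Every non-negative $\rho'$ that satisfies \eqref{eq:poly} and is close enough to $\rho$ is the list of side lengths of a closed polygon within distance $\varepsilon$ of $z$.
\end{lemma}

\begin{proof}
Suppose first that two sides $z_a,z_b$ are linearly independent. Give the other sides their new lengths and keep their directions, choosing any direction for a side of length zero. The map $(z_a',z_b')\mapsto(z_a'+z_b',|z_a'|,|z_b'|)$ has invertible derivative at $(z_a,z_b)$. By the inverse function theorem, the polygon can be closed by sides of lengths $\rho_a',\rho_b'$ near $z_a,z_b$.

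Suppose next that $\rho$ gives equality in \eqref{eq:poly} for some $j$. Then every closed polygon with side lengths $\rho$ is a rotation of $z$. By compactness, any closed polygon with side lengths close enough to $\rho$ is within $\varepsilon$ of a rotation of $z$, and we rotate it back.

In the remaining case $z$ lies along a line, and at least two non-zero sides point each way. Split the sides pointing one way into two groups of total lengths $\alpha_1,\alpha_2>0$. Split the sides pointing the other way into two groups of total lengths $\beta_1,\beta_2>0$. For $\gamma$ slightly less than $\alpha_1+\alpha_2=\beta_1+\beta_2$, place the non-degenerate triangles with sides $(\alpha_1,\alpha_2,\gamma)$ and $(\beta_1,\beta_2,\gamma)$ on a common base along the line. Laying each group along its side of a triangle gives a closed polygon with side lengths $\rho$, as close to $z$ as we wish. The first case applies to this polygon.
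\end{proof}

The first item of the next theorem rests on the fact that \eqref{eq:poly} does not depend on the dimension. The idea of deriving convexity from such a fact comes from the theory of linkages, see \cite{BC,SW}.

\begin{theorem}
\label{thm:conv}
The following statements hold.
\begin{enumerate}
\item A vector $y$ belongs to $Y$ if and only if $\sum_iy_i=h$ and there is a symmetric $n\times n$ matrix $G$ with
\begin{equation}
\label{eq:sdp}
\begin{pmatrix}1&y^T\\y&G\end{pmatrix}\succeq0,\qquad G_{ii}=\ell_i^2\text{ for all }i,\qquad\sum_{i,j}G_{ij}=d^2+h^2 .
\end{equation}
In particular, \eqref{eq:conv} is a convex problem.
\item Every local minimizer of \eqref{eq:main} is a global minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix inequality in \eqref{eq:sdp} says that $G-yy^T\succeq0$. If $v$ is feasible, its Gram matrix $G$ satisfies \eqref{eq:sdp}, because $G-yy^T$ is the Gram matrix of $x_1,\dots,x_n$. Conversely, suppose that \eqref{eq:sdp} holds and $\sum_iy_i=h$. Then $G-yy^T$ is the Gram matrix of vectors $z_i\in\R^n$ with $|z_i|^2=\ell_i^2-y_i^2$ and $|\sum_iz_i|^2=d^2$. So $\rho(y)$ satisfies \eqref{eq:poly}, and $y\in Y$. This exhibits $Y$ as a projection of a convex set.

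Now let $v$ be a local minimizer of \eqref{eq:main} with vertical parts $y$. Let $y^*$ solve \eqref{eq:conv}, which is possible since $Y$ is compact. For $\tau\in(0,1]$ the vector $y^\tau=(1-\tau)y+\tau y^*$ lies in $Y$. By Lemma~\ref{lem:open} there are closed polygons $x^\tau$ with side lengths $\rho(y^\tau)$ that tend to $(x_0,\dots,x_n)$ as $\tau\to0$. After a rotation tending to the identity, we may assume that $x_0^\tau=x_0$. Then $x^\tau$ and $y^\tau$ define feasible points $v^\tau$ that tend to $v$. For small $\tau$ we get
\[
E(v)\le E(v^\tau)=(1-\tau)E(v)+\tau\sum_ic_iy_i^*,
\]
and therefore $v$ is a global minimizer.
\end{proof}

Both convexity and the second item fail for a chain confined to a vertical plane. Two links with $d>0$ then have exactly two feasible positions, and the upper one is a local minimizer that is not global.

\section{Solutions to the General Case}
\label{sec:general}

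We turn to the optimality conditions of \eqref{eq:main}. They ask for a vector $p$ and numbers $t_1,\dots,t_n$ such that
\begin{equation}
\label{eq:kkt}
t_i\,\frac{v_i}{\ell_i}=p-c_ie,\qquad i\in\{1,\dots,n\}.
\end{equation}
This is the classical balance of forces. Link $i$ is in tension if $t_i>0$ and in compression if $t_i<0$. The vector $p$ determines each $t_i$ only up to sign, and \eqref{eq:kkt} alone does not imply optimality. The next lemma gives two sufficient conditions. Its proof is a form of Connelly's stress energy argument \cite{Con}.

\begin{lemma}
\label{lem:cert}
Let $v$ be feasible for \eqref{eq:main} and satisfy \eqref{eq:kkt}. Suppose that either
\begin{enumerate}
\item[(a)] $t_i\ge0$ for all $i$, or
\item[(b)] $t_k<0$ for one index $k$, $t_i>0$ for $i\ne k$, and $\sum_{i=1}^n\ell_i/t_i\le0$.
\end{enumerate}
Then $v$ is optimal. If $d>0$, it is the only optimal solution. If $d=0$, the optimal solutions are the rotations of $v$ about the vertical axis.
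\end{lemma}

\begin{proof}
Let $v+z$ be feasible. Then $\sum_iz_i=0$ and $2\ip{v_i}{z_i}=-|z_i|^2$, so
\begin{equation}
\label{eq:gap}
E(v+z)-E(v)=\sum_i\ip{c_ie-p}{z_i}=\frac12\sum_i\frac{t_i}{\ell_i}|z_i|^2 .
\end{equation}
Since the $c_i$ are distinct, at most one $t_i$ vanishes. In case (a) the right side of \eqref{eq:gap} is therefore positive unless $z=0$.

In case (b) put $w_i=\ell_i/t_i$. The Cauchy--Schwarz inequality gives
\[
|z_k|^2=\Big|\sum_{i\ne k}z_i\Big|^2\le\Big(\sum_{i\ne k}w_i\Big)\sum_{i\ne k}\frac{|z_i|^2}{w_i}\le|w_k|\sum_{i\ne k}\frac{|z_i|^2}{w_i},
\]
so \eqref{eq:gap} is non-negative. Suppose that it vanishes with $z\ne0$. Then both inequalities are equalities. Hence $\sum_iw_i=0$, and there is a vector $\xi$ with $z_i=w_i\xi$ for $i\ne k$, and so also for $i=k$. It follows that $D=\sum_iw_i(p-c_ie)$ is vertical, that is, $d=0$. Moreover $v_i+z_i=w_i(p+\xi-c_ie)$, so $p+\xi$ and $p$ have the same distances from $c_1e$ and from $c_2e$. A rotation about the vertical axis therefore takes $p$ to $p+\xi$, and it takes $v$ to $v+z$. Finally, when $d=0$ all such rotations preserve feasibility and energy.
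\end{proof}

It remains to decide which link, if any, is in compression, and to find $p$. The first question is answered by the following discs.

\begin{definition}
\label{def:disc}
For $k\in\{1,\dots,n\}$ let
\[
h_k=\sum_{i>k}\ell_i-\sum_{i<k}\ell_i,\qquad B_k=\{(a,b):a^2+(b-h_k)^2<\ell_k^2\}.
\]
\end{definition}

We have $h_1+\ell_1=L$, $h_k-\ell_k=h_{k+1}+\ell_{k+1}$, and $h_n-\ell_n=-L$. So the discs are disjoint, consecutive discs are tangent, and their closures cover the vertical segment from $-Le$ to $Le$.

\subsection*{The equation outside the discs}

We look for a solution of \eqref{eq:kkt} in which every link is in tension. With $p=(\mu,\lambda)$ this means
\begin{equation}
\label{eq:vten}
t_i=\sqrt{\mu^2+(\lambda-c_i)^2},\qquad v_i=\frac{\ell_i}{t_i}\,(\mu,\lambda-c_i).
\end{equation}
Up to the sign of $\lambda$, this is the form used in \cite{GS}. For $\mu>0$ the sum $\sum_i\ell_i(\lambda-c_i)/t_i$ increases strictly from $-L$ to $L$ as $\lambda$ runs through $\R$. Let $\lambda(\mu)$ be the point at which it equals $h$, and define
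\begin{equation}
\label{eq:phi}
\phi(\mu)=d-\sum_{i=1}^n\frac{\ell_i\,\mu}{\sqrt{\mu^2+(\lambda(\mu)-c_i)^2}},\qquad\mu>0.
\end{equation}

\begin{lemma}
\label{lem:phi}
Suppose that $D$ lies in the closure of no disc $B_k$. Then $\phi$ is strictly decreasing and has a root $\mu$. At this root, $|(\mu,\lambda(\mu))|\le2LM/(L-|D|)$.
\end{lemma}

\begin{proof}
The hypothesis and $|D|<L$ imply that $d>0$. For $p=(\mu,\lambda)\in\R^2$ let
\[
F(p)=\ip{D}{p}-\sum_i\ell_i|p-c_ie| .
\]
Away from the points $c_ie$ we have $\nabla F=D-\sum_iv_i$ and
\begin{equation}
\label{eq:hess}
-\nabla^2F=\sum_i\frac{\ell_i}{t_i^3}\,g_ig_i^T,\qquad g_i=(\lambda-c_i,-\mu)^T .
\end{equation}
This matrix is positive definite for $\mu>0$, since $g_1$ and $g_2$ are then independent. Along the curve $\lambda=\lambda(\mu)$ we have $F_\lambda=0$ and $F_\mu=\phi$. Implicit differentiation gives $\phi'=\det(\nabla^2F)/F_{\lambda\lambda}<0$.

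Next, $F(p)\le LM-(L-|D|)|p|$ and $F(0)\ge-LM$. So $F$ has a maximizer $p$, and $|p|\le2LM/(L-|D|)$. We rule out the points $c_ke$ by the test used in the Fermat--Weber problem \cite{Kuhn}. The one-sided derivative of $F$ at $c_ke$ along a unit vector $u$ is $\ip{D-h_ke}{u}-\ell_k$. By hypothesis this is positive for some $u$. Hence $F$ is differentiable at $p$, and $\nabla F(p)=0$. The first component of this equation is $d=\mu\sum_i\ell_i/t_i$, so $\mu>0$. The second gives $\lambda=\lambda(\mu)$, and then $\phi(\mu)=0$.
\end{proof}

\subsection*{The equation inside a disc}

Now suppose that $D\in B_k$. We look for a solution in which link $k$ alone is in compression. This changes the sign of one term of $F$, which destroys its concavity. We recover a usable structure by taking as unknowns the compressive force $r>0$ in link $k$ and the sine $s\in[-1,1]$ of its inclination. Put
\[
u=u(s)=(\sqrt{1-s^2},\,s),\qquad b_i=c_k-c_i,\qquad p=c_ke-ru .
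\]
Note that $\sgn b_i=\sgn(i-k)$. As long as no $t_i$ vanishes, \eqref{eq:kkt} is satisfied by
\begin{equation}
\label{eq:vcom}
\begin{aligned}
t_k&=-r,&v_k&=\ell_ku,\\
t_i&=|b_ie-ru|=\sqrt{r^2-2rb_is+b_i^2},\qquad&v_i&=\frac{\ell_i}{t_i}(b_ie-ru),\qquad i\ne k.
\end{aligned}
\end{equation}
On $[-1,1]\times[0,\infty)$ define the continuous function
\[
K(s,r)=r\big(\ell_k-d\sqrt{1-s^2}-hs\big)-\sum_{i\ne k}\ell_i\sqrt{r^2-2rb_is+b_i^2}.
\]
Each square root in the sum is the norm of an affine function of $r$, and also the square root of an affine function of $s$. Hence $K$ is concave in $r$ and convex in $s$. For $|s|<1$ and $r>0$, differentiation gives
\begin{align}
K_r&=\Big\langle\sum_iv_i-D,\ u\Big\rangle,&
K_s&=r\Big\langle\sum_iv_i-D,\ u'(s)\Big\rangle,\label{eq:K1}\\
K_{rr}&=-(1-s^2)\sum_{i\ne k}\frac{\ell_ib_i^2}{t_i^3}<0,&
K_{ss}&=\frac{rd}{(1-s^2)^{3/2}}+r^2\sum_{i\ne k}\frac{\ell_ib_i^2}{t_i^3}>0.\label{eq:K2}
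\end{align}
The formula for $K_r$ also holds at $s=\pm1$ if no $t_i$ vanishes. For $r>0$ let $s(r)$ be the unique minimizer of $K(\cdot,r)$ on $[-1,1]$, and define
\begin{equation}
\label{eq:psi}
\psi(r)=K_r(s(r),r)=\ell_k-d\sqrt{1-s^2}-hs-\sum_{i\ne k}\frac{\ell_i(r-b_is)}{\sqrt{r^2-2rb_is+b_i^2}}\,,\qquad s=s(r).
\end{equation}

\begin{lemma}
\label{lem:psi}
Suppose that $D\in B_k$. Then no $t_i$ vanishes at $(s(r),r)$, and $\psi$ is continuous and non-increasing on $(0,\infty)$. It has a root, and every root is at most $2LM/(L+|D|-2\ell_k)$. If $d>0$, then $|s(r)|<1$ and $\psi$ is strictly decreasing.
\end{lemma}

\begin{proof}
Fix $r>0$. A number $t_i$ can vanish only at $s=\pm1$. Move $s$ from an endpoint into the interval by a small amount $\delta$. A term $-\ell_it_i$ of $K$ that vanishes at the endpoint decreases by a positive multiple of $\sqrt\delta$. If $d>0$, the term $-rd\sqrt{1-s^2}$ decreases by at least $rd\sqrt\delta$. All other terms change by $O(\delta)$. So an endpoint can be the minimizer only if $d=0$ and no $t_i$ vanishes there. The minimizer is unique, so it depends continuously on $r$, and hence so does $\psi$.

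Let $\Psi(r)=\min_sK(s,r)$ for $r\ge0$. Concavity of $K$ in $r$ gives
\begin{equation}
\label{eq:super}
\Psi(r')\le K(s(r),r')\le\Psi(r)+\psi(r)(r'-r),\qquad r>0,\ r'\ge0 .
\end{equation}
Adding \eqref{eq:super} to the same inequality with $r$ and $r'$ exchanged shows that $\psi$ is non-increasing. If $d>0$, then $K_s(s(r),r)=0$, and implicit differentiation gives $\psi'=K_{rr}-K_{rs}^2/K_{ss}<0$.

As $r\to0$, we have $v_i\to\sgn(i-k)\ell_ie$ for $i\ne k$, uniformly in $s$. Thus $K_r$ converges uniformly in $s$ to
\[
\ell_k-\ip{D-h_ke}{u(s)}\ \ge\ \ell_k-|D-h_ke|\ >\ 0,
\]
and $\psi$ is positive near $0$. To bound $\psi$ from above, choose $s_0$ with $\ip{D}{u(s_0)}=|D|$. Since $t_i\ge r-M$ for $i\ne k$,
\[
\Psi(r)\le K(s_0,r)\le LM-r(L+|D|-2\ell_k).
\]
Also $\Psi(0)\ge-LM$. Taking $r'=0$ in \eqref{eq:super}, we obtain
\[
\psi(r)\le\frac{\Psi(r)-\Psi(0)}{r}\le\frac{2LM}{r}-(L+|D|-2\ell_k).
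\]
The last bracket is positive by Assumption~\ref{assump}. This gives both the existence of a root and the stated bound.
\end{proof}

\subsection*{The shape of the chain}

The three lemmas of this section combine to give our main result.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{assump} hold. If $d>0$, then \eqref{eq:main} has exactly one local minimizer. It is the global minimizer, and it lies in the vertical plane through the supports. If $d=0$, there is exactly one local minimizer up to rotation about the vertical axis, and it is global and planar. The minimizer is given as follows.
\begin{enumerate}
\item\label{it:out} Suppose that $D$ lies in the closure of no disc $B_k$. Then the minimizer is \eqref{eq:vten}, where $\mu$ is the unique root of the strictly decreasing function $\phi$ and $\lambda=\lambda(\mu)$. Every link is in tension.
\item\label{it:on} Suppose that $D$ lies on the boundary of $B_k$. Then $v_i=\sgn(i-k)\ell_ie$ for $i\ne k$, and $v_k=D-h_ke$.
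\item\label{it:in} Suppose that $D\in B_k$. Then the minimizer is \eqref{eq:vcom}, where $r$ is any root of the non-increasing function $\psi$ and $s=s(r)$. Link $k$ is in compression and all other links are in tension. If $d>0$, the root is unique, link $k$ points from left to right, and every other link points from right to left.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:conv}, local minimizers are global. In each case the proposed $v$ is planar and has $|v_i|=\ell_i$. So it is enough to show that $\sum_iv_i=D$ and that Lemma~\ref{lem:cert} applies.

In case~\ref{it:out} the root exists by Lemma~\ref{lem:phi}. The equations $\phi(\mu)=0$ and $\lambda=\lambda(\mu)$ are the two components of $\sum_iv_i=D$, and condition (a) holds.

In case~\ref{it:on} the sum is $D$ by the definition of $h_k$. Equation \eqref{eq:kkt} holds with $p=c_ke$ and $t_i=|c_k-c_i|$, so condition (a) holds again.

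In case~\ref{it:in} a root $r$ exists by Lemma~\ref{lem:psi}. Put $W=\sum_{i=1}^n\ell_i/t_i$ and $S=\sum_{i\ne k}\ell_ib_i/t_i$. Summing \eqref{eq:vcom} gives
\begin{equation}
\label{eq:sum}
\sum_iv_i=-rWu+Se .
\end{equation}
For condition (b) we need $W\le0$.

Suppose that $|s|<1$. Then $K_r=K_s=0$. Since $u$ and $u'(s)$ span the plane, \eqref{eq:K1} gives $\sum_iv_i=D$. The horizontal component of \eqref{eq:sum} is now $d=-rW\sqrt{1-s^2}$, so $W\le0$.

Suppose instead that $|s|=1$. Then $d=0$ by Lemma~\ref{lem:psi}, and the vectors $u$, $D$ and $v_i$ are all vertical. So $K_r=0$ alone gives $\sum_iv_i=D$, and \eqref{eq:sum} becomes $h=-rWs+S$. As $d=0$ and no $t_i$ vanishes, $K(\cdot,r)$ is differentiable at $s$, with derivative $r(S-h)=r^2Ws$. Minimality at the endpoint $s$ means that $sK_s\le0$. Hence $W\le0$ here as well.

Finally, if $d>0$, then $\psi$ is strictly decreasing and $|s|<1$ by Lemma~\ref{lem:psi}. The directions of the links can then be read from \eqref{eq:vcom}.
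\end{proof}

The discs do not involve the masses. So the lengths and the supports alone decide whether a link is compressed, and which one. For level supports, the theorem replaces the condition $d>\max_i\ell_i$ of \cite{GS} by the exact threshold.

\begin{corollary}
\label{cor:level}
Let $h=0$ and $d>0$. Suppose that the point halfway along the chain divides its link into pieces of lengths $\alpha,\beta\ge0$. Then the solution of \eqref{eq:main} is feasible for the left-to-right model if and only if $d\ge2\sqrt{\alpha\beta}$. In that case it is the unique solution of that model.
\end{corollary}

\begin{proof}
Let $k$ be the link in question. Then $\ell_k+h_k=2\alpha$ and $\ell_k-h_k=2\beta$, and no disc other than $B_k$ meets the horizontal axis. So case~\ref{it:in} of Theorem~\ref{thm:main} occurs exactly when $d^2<\ell_k^2-h_k^2=4\alpha\beta$. In that case some link points from right to left, and in the other two cases none does.
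\end{proof}

Suppose, in addition, that the masses and lengths are symmetric. Then $c_i+c_{n+1-i}=M$, so $\lambda(\mu)=M/2$, and case~\ref{it:out} contains Theorem~7 of \cite{GS}. We see that its formula holds for all $d\in(0,L)$ when $n$ is even, and for all $d\in(\ell_k,L)$ when $n=2k-1$. If $n=2k-1$ and $d<\ell_k$, then $K$ is even in $s$. Hence $s(r)=0$, and the shape is found from the explicit equation
\[
\sum_{i\ne k}\frac{\ell_i\,r}{\sqrt{r^2+(c_i-M/2)^2}}=\ell_k-d .
\]

\section{Computing the Solution}
\label{sec:comp}

In general $\lambda(\mu)$ and $s(r)$ are defined implicitly, so a direct search for the root of $\phi$ or $\psi$ has an inner loop. We can avoid the loop by treating both unknowns at once. We use the ellipsoid method, whose application to monotone maps is due to L\"uthi \cite{Luthi}, followed by Newton's method. The one fact we need is standard, see Chapter~3 of \cite{GLS}. If an ellipse is cut by a line through its center, then either half is contained in an ellipse of at most $4/5$ of the original area, and this ellipse can be computed in $O(1)$ operations. Here an operation is an exact arithmetic operation, comparison, or square root.

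The case of Theorem~\ref{thm:main} can be identified in $O(n)$ operations, and case~\ref{it:on} is explicit. Suppose that we are in case~\ref{it:out} or~\ref{it:in} and that $d>0$. Choose units so that $L=M=1$. Let $\kappa\ge2$ be the reciprocal of the smallest of the positive numbers
\[
m_i,\qquad\ell_i,\qquad d,\qquad1-|D|,\qquad1+|D|-2\ell_i,\qquad\big||D-h_ie|-\ell_i\big|,\qquad i\in\{1,\dots,n\}.
\]

\begin{theorem}
\label{thm:alg}
For $0<\varepsilon<\frac14$, all the vectors $v_i$ of the optimal solution can be computed to within $\varepsilon$ in $O\big(n(\log\kappa+\log\log(1/\varepsilon))\big)$ operations. The implied constant is absolute.
\end{theorem}

\begin{proof}
In case~\ref{it:out} let $q=(\mu,\lambda)$ and $T=-\nabla F$. In case~\ref{it:in} let $q=(s,r)$ and $T=(K_s,-K_r)$. Let $q^*$ be the zero of $T$ given by Theorem~\ref{thm:main}. Evaluating $T$, its Jacobian $T'$, or all the $v_i$ at a point takes $O(n)$ operations.

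We first locate $q^*$. We use $|c_i-c_j|\ge1/\kappa$ for $i\ne j$, and the inequality
\[
\left|\frac{a}{|a|}-\frac{b}{|b|}\right|\le\frac{2|a-b|}{|b|}
\]
for non-zero vectors $a,b$. In case~\ref{it:out}, let $c_j$ be closest to $\lambda$. For $i\ne j$, the number $\lambda-c_i$ has the sign of $i-j$ and absolute value at least $1/(2\kappa)$. Hence $v_i/\ell_i$ is within $4\kappa\mu$ of $\sgn(i-j)e$, and
\[
1/\kappa\le\big||D-h_je|-\ell_j\big|\le|D-h_je-v_j|\le4\kappa\mu .
\]
So $\mu\ge1/(4\kappa^2)$, while $|q^*|\le2\kappa$ by Lemma~\ref{lem:phi}. In case~\ref{it:in}, the vector $v_i/\ell_i$ is within $2\kappa r$ of $\sgn(i-k)e$ for $i\ne k$. The same argument gives $r\ge1/(2\kappa^2)$, and $r\le2\kappa$ by Lemma~\ref{lem:psi}. Since only link $k$ points to the right, $\sqrt{1-s^2}\ge d\ge1/\kappa$, and so $1-|s|\ge1/(2\kappa^2)$.

Put $\eta=1/(8\kappa^2)$. In the two cases, respectively, let
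\[
Q=[\eta,3\kappa]\times[-3\kappa,3\kappa]\qquad\text{and}\qquad Q=[-1+\eta,1-\eta]\times[\eta,3\kappa].
\]
The bounds above show that $Q$ contains the disc of radius $\eta$ about $q^*$.

On $Q$ every $|t_i|$ lies between $\eta^{3/2}$ and $6\kappa$. Indeed, $t_i\ge\mu$ in case~\ref{it:out}, while $|t_i|\ge r\sqrt{1-s^2}$ and $1-s^2\ge\eta$ in case~\ref{it:in}. Since $\sum_i\ell_i=1$, the first and second derivatives of $T$ and of each $v_i$ are bounded on $Q$ by a fixed power of $\kappa$.

The symmetric part of $T'$ is positive definite, with smallest eigenvalue at least a fixed power of $1/\kappa$. In case~\ref{it:in} it is the diagonal matrix with entries $K_{ss}$ and $-K_{rr}$, and the claim follows from \eqref{eq:K2}. In case~\ref{it:out} it is the matrix \eqref{eq:hess}. Its trace is at most $1/\eta$, and its determinant is at least $\ell_1\ell_2(t_1t_2)^{-3}\mu^2(c_1-c_2)^2$, which again gives the claim.

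We may therefore fix an absolute constant $C$ such that $A=\kappa^C$ has the following properties. We have $A\ge1/\eta$; the maps $T$, $T'$ and $v_i$ are $A$-Lipschitz on $Q$; and $\ip{T'(q)\xi}{\xi}\ge|\xi|^2/A$ for $q\in Q$ and $\xi\in\R^2$. Integrating along the segment from $q^*$ to $q\in Q$ gives
\begin{equation}
\label{eq:mono}
\ip{T(q)}{q-q^*}\ge\frac{|q-q^*|^2}{A},\qquad\frac{|q-q^*|}{A}\le|T(q)|\le A|q-q^*| .
\end{equation}

Start the ellipsoid method from the disc circumscribed about $Q$, and let $q$ denote the current center. If $q\notin Q$, cut parallel to a side of $Q$ and keep the half on whose side $Q$ lies. If $q\in Q$ and $|T(q)|\le A^{-3}$, stop. Otherwise keep the half of the ellipse whose points $z$ satisfy $\ip{T(q)}{z-q}\le0$. In this last situation $|q-q^*|>A^{-4}$ by \eqref{eq:mono}, so every $z$ with $|z-q^*|\le A^{-6}$ satisfies
\[
\ip{T(q)}{z-q}\le A^{-5}|q-q^*|-A^{-1}|q-q^*|^2<0 .
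\]
Thus every ellipse contains the disc of radius $A^{-6}$ about $q^*$. Comparing areas, we see that the method stops after $O(\log\kappa)$ steps. By \eqref{eq:mono} it stops at a point $q_0$ with $|q_0-q^*|\le A^{-2}$.

Now apply Newton's method, $q_{j+1}=q_j-T'(q_j)^{-1}T(q_j)$. Since $\|T'(q)^{-1}\|\le A$ on $Q$ and $T'$ is $A$-Lipschitz,
\[
|q_{j+1}-q^*|\le\tfrac12A^2|q_j-q^*|^2 .
\]
By induction the iterates stay in $Q$ and satisfy $|q_j-q^*|\le2A^{-2}\,2^{-2^j}$. The error in each $v_i$ at $q_j$ is then at most $2^{-2^j}$. So $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps suffice.
\end{proof}

\end{document}
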